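# Optimizing the driven process with hindsight over bounded feedback drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chetrite and Touchette represent the scaled cumulant generating function $\Lambda_k$ of a diffusion as the best long-time reward collected along one path of a controlled process. We determine what this representation gives when the feedback drift is optimized first, with the Brownian path held fixed. We consider smooth diffusions on a torus with additive noise, and feedback drifts bounded by a sufficiently large constant, with no restriction on their derivatives. On the ring, the limit is the larger of $\Lambda_k$ and the dominant eigenvalue of a supersymmetric partner of the tilted generator. The proof rests on an ergodic theorem that holds simultaneously for all these drifts: each empirical density approaches a mixture of the densities of the random attractor and the random repeller. In dimension two or more, feedback approximates every anticipating control obeying the same bound. The limit then exceeds $\Lambda_k$ unless the driven and original drifts differ by a constant. For centred, nonzero occupation observables of Brownian motion in these dimensions, it is of order $|k|^{4/3}$ for small $k$, instead of $k^2$.

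## I. Introduction

A diffusion conditioned on a rare value of a time average $A_T$ behaves at long times like another diffusion, the *driven process* [2]. Chetrite and Touchette [1] characterized this process by several variational and control principles. The last of these, in Sec. IV B of [1], is unusual because it contains no expectation:

$$\Lambda_k=\lim_{T\to\infty}\sup_u\{kA_T-K_T\}.\tag{1}$$

Here $\Lambda_k$ is the scaled cumulant generating function (SCGF), $u$ is a feedback drift, and $K_T$ is the control cost accumulated along the controlled path. For each fixed $u$, the reward $kA_T-K_T$ converges in probability, and the largest of these limits is $\Lambda_k$. This is the sense in which (1) is derived, and in this sense it is correct.

We ask what happens when the operations in (1) are carried out in the order written. One Brownian path is drawn, every drift is run with that path, and the best drift is kept. This is what a simulation with a fixed random seed computes [3, 4]. Since $u$ depends only on the position, which returns to each region many times, one might expect the optimization to gain nothing from knowing the noise.

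We answer the question for additive noise and drifts of bounded amplitude. On the line, with uniformly confining drifts, nothing is gained. On the ring, hindsight offers exactly one new possibility, which is to follow the unstable trajectory of the random flow, and the limit is an explicit maximum of two eigenvalues. On tori of dimension at least two, a function of the position is as powerful as a controller who knows the whole future. We next describe the earlier work closest to these results.

### A. Anticipating controls and overfitting

Control with full knowledge of the noise, and its duality with ordinary stochastic control, was developed by Davis and Burstein [5], Rogers [6], and Diehl, Friz and Gassiat [7]. Reppen and Soner [8] showed that rich classes of feedback controls trained on fixed samples reach the anticipating value. Their problem has discrete time and a fixed horizon, and their feedback depends on time.

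Our Result 4 is a counterpart for time-homogeneous feedback in continuous time, where the controller has no clock. Results 1–3 show that the long-time problem in one dimension has a different answer.

### B. Random attractors and repellers

For one smooth random flow on the circle, the invariant measures, the synchronization of trajectories and the attractor–repeller pair are well understood [9–11]. We borrow from this theory the device of measuring distances with the stationary measure of the inverse flow, which turns them into martingales [10].

Gorodetski and Kleptsyn [12] fixed the randomness in a monotone one-parameter family of $SL(2,\mathbb R)$ products. They described the exceptional parameters at which contraction turns into expansion, as happens in Anderson localization. Our Result 2 adapts their mechanism to diffusions. Our main step is the converse, Result 1: no other behaviour occurs, uniformly over an infinite-dimensional class of drifts that is not even equicontinuous.

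### C. Path-by-path uniqueness

Limits of such drifts are merely measurable. We handle them with the following theorem of Davie [13, Theorem 1.1]. If $u$ is bounded and Borel and $x$ is fixed, then for almost every Brownian path $W$ the equation $\xi_t=x+\int_0^tu(\xi_s)ds+W_t$ has exactly one continuous solution on $[0,\infty)$.

The null set in this theorem depends on $u$, so it does not apply directly to a drift chosen after $W$. We overcome this with an estimate on the occupation measures of all Lipschitz perturbations of $W$. Related estimates appear in [13, 14].

## II. Driven and controlled processes

### A. Driven process

Let $F$, $f$ and $g$ be smooth on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $W$ be a standard $d$-dimensional Brownian motion with filtration $\mathcal F_t$. Paths start at a fixed point $x_0$ and are lifted to $\mathbb R^d$ when needed. The process and observable are

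$$dX_t=F(X_t)dt+dW_t,\qquad A_T=\frac1T\int_0^Tf(X_t)dt+\frac1T\int_0^Tg(X_t)\circ dX_t .$$

The SCGF $\Lambda_k=\lim T^{-1}\ln\mathbb E[e^{TkA_T}]$ is analytic in $k$. It is the dominant eigenvalue of the tilted generator

$$\mathcal L_k=F\cdot(\nabla+kg)+\tfrac12(\nabla+kg)^2+kf .$$

If $r_k>0$ is the associated eigenfunction, the driven process has drift

$$F_k=F+b,\qquad b=kg+\nabla\ln r_k .$$

In terms of $b$, the eigenvalue equation reads

$$\Lambda_k=kf+F\cdot b+\tfrac12|b|^2+\tfrac12\nabla\cdot b.\tag{2}$$

### B. Hindsight value

For a bounded measurable control $v_t$, let $X_t=x_0+\int_0^tv_sds+W_t$ and define the reward

$$R_T[v]=kA_T-K_T,\qquad K_T=\frac1{2T}\int_0^T|v_t-F(X_t)|^2dt .$$

For a smooth feedback drift $u$, let $X^u$ solve $dX^u=u(X^u)dt+dW$, and write $R_T(u)$ for the reward of $v_t=u(X^u_t)$. The *hindsight value* of a set $\mathcal U$ of drifts, called a control design in [1], is the random variable

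$$H_T(\mathcal U)=\sup_{u\in\mathcal U}R_T(u).$$

Our main design is $\mathcal U_M=\{u\text{ smooth}:\|u\|_\infty<M\}$.

These definitions require stochastic integrals that make sense for all controls at once. We use rough integrals against the Stratonovich lift of $W$ [15, Chaps. 4, 5 and 7]. Outside one null set, $\int a(W+h)\circ dW$ is then defined for all smooth periodic fields $a$ and all Lipschitz paths $h$. It is additive in time, obeys the chain rule, and agrees almost surely with the Stratonovich integral when $h$ is adapted. On $M$-Lipschitz paths it is continuous under uniform convergence, and its supremum over these paths and over subintervals of $[0,1]$ is integrable.

We write $\int b\cdot dW$ for $\int b\circ dW-\frac12\int\nabla\cdot b\,dt$, which is the Itô integral in the adapted case. Substituting $kg=b-\nabla\ln r_k$ in the reward, completing the square and using (2) gives the usual verification identity, now valid for every control:

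$$TR_T[v]=T\Lambda_k+\Sigma_{0,T}+\ln\frac{r_k(X_0)}{r_k(X_T)},\tag{3}$$

where

$$\Sigma_{s,t}=\int_s^tb(X_r)\cdot dW_r-\frac12\int_s^t|v_r-F_k(X_r)|^2dr .$$

For a drift fixed in advance, the stochastic integral is $o(T)$. The best limiting reward is therefore $\Lambda_k$, attained at $u=F_k$, as found in [1]. With hindsight, this integral can be of order $T$.

## III. One dimension

### A. Main ideas

Two stationary densities are attached to a drift $u$ on the ring. The first is the usual invariant density $\rho_u^+$, which describes the random attractor. The second, $\rho_u^-=\rho^+_{-u}$, describes the random repeller, that is, the trajectory obtained by solving the same equation backwards from the distant future.

With $U(x)=\int_0^xu$, we have explicitly

$$\rho_u^+(x)\propto\int_x^{x+1}e^{2U(x)-2U(y)}dy.\tag{4}$$

For any Borel $u$ with $|u|\le M$, both densities are Lipschitz and lie between $e^{-4M}$ and $e^{4M}$. They carry the same current:

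$$u\rho_u^+-\tfrac12(\rho_u^+)'=j_u=u\rho_u^-+\tfrac12(\rho_u^-)'.\tag{5}$$

Indeed, the two sides are constants $j^+$ and $j^-$ satisfying $j^+\rho^--j^-\rho^+=-\frac12(\rho^+\rho^-)'$, and integration over the ring gives $j^+=j^-$.

A trajectory with a prescribed drift misses the repeller almost surely. A small adjustment of the drift, made after seeing the noise, can place the trajectory on it. We show that this is the only effect of hindsight on time averages. Proofs not given in the text are in Appendix A.

### B. Uniform ergodic theorem

Let $\rho_T^u=T^{-1}\int_0^T\delta_{X^u_t}dt$ be the empirical measure, and let $\|\cdot\|$ be the total variation norm.

**Result 1.** *On the ring, for every $M<\infty$, almost surely*

$$\lim_{T\to\infty}\ \sup_{u\in\mathcal U_M}\Big\{\min_{0\le\theta\le1}\big\|\rho_T^u-(1-\theta)\rho_u^+-\theta\rho_u^-\big\|+\Big|\frac{X_T^u}{T}-j_u\Big|\Big\}=0.\tag{6}$$

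*On the line, fix $M,\kappa,L>0$ and take the supremum over smooth drifts with $|u|\le M$ and $u(x)\operatorname{sgn}x\le-\kappa$ for $|x|\ge L$. Then (6) holds with $\theta=0$, $j_u=0$ and $\rho_u^+\propto e^{2U}$.*

On the line, with bounded $F$, $f$ and $g$, the reward therefore converges uniformly over these drifts, so the limit and the supremum commute. On the ring, the repeller term cannot be removed, even for a one-parameter family.

**Result 2.** *For all smooth $u$ and $\varphi$ on the ring,*

$$\min_{0\le c\le T^{-1/4}}\Big|\int\varphi\,d\rho_T^{u+c}-\int\varphi\,\rho_u^-dx\Big|\longrightarrow0\quad\text{in probability}.$$

### C. SCGF

Put $\bar g=\int_0^1g\,dx$ and define the rewards on the attractor and the repeller by

$$R^\pm(u)=k\bar gj_u+\int\big[kf-\tfrac12(u-F)^2\big]\rho_u^\pm\,dx .$$

The *partner problem* is the problem of Sec. II A with $(F,f,g)$ replaced by $(-F,f,-g)$. Denote its SCGF by $\check\Lambda_k$ and its driven drift by $\check F_k$. The adjoint of its tilted generator is

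$$(\partial+kg)F+\tfrac12(\partial+kg)^2+kf=\mathcal L_k+F'.\tag{7}$$

Thus $\check\Lambda_k$ is the dominant eigenvalue of $\mathcal L_k+F'$. For $k=0$, this operator is the familiar supersymmetric, or inverted-potential, partner of the generator [16].

**Result 3.** *On the ring, let $\mathcal U\subset\mathcal U_M$ be a nonempty design such that $u\in\mathcal U$ implies $u+c\in\mathcal U$ for all sufficiently small $c>0$. Then*

$$H_T(\mathcal U)\longrightarrow\sup_{u\in\mathcal U}\max\{R^+(u),R^-(u)\}\quad\text{in probability}.$$

*In particular, if $M>\max\{\|F_k\|_\infty,\|\check F_k\|_\infty\}$, then*

$$\lim_{T\to\infty}\ \sup_{u\in\mathcal U_M}\{kA_T-K_T\}=\max\{\Lambda_k,\check\Lambda_k\}\quad\text{in probability}.\tag{8}$$

To prove this, note that $g-\bar g$ has a periodic primitive. Hence, uniformly in $u$,

$$R_T(u)=k\bar g\,\frac{X_T^u}{T}+\int\big[kf-\tfrac12(u-F)^2\big]d\rho_T^u+O(1/T).$$

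Result 1 then gives $R_T(u)\le\max\{R^+(u),R^-(u)\}+o(1)$, uniformly on $\mathcal U_M$.

For the lower bound, fix $u\in\mathcal U$. The ergodic theorem gives $R_T(u)\to R^+(u)$. Result 2, with $\varphi=kf-\frac12(u-F)^2$, supplies constants $c_T\in[0,T^{-1/4}]$ for which $R_T(u+c_T)\to R^-(u)$ in probability. Here the current term converges by (6) and the continuity of $j_u$.

Finally, $R^+$ has maximum $\Lambda_k$, attained at $F_k$, by (3). Since $j_{-u}=-j_u$, the number $R^-(u)$ is the ordinary limiting reward of the drift $-u$ in the partner problem. Its maximum is $\check\Lambda_k$, attained at $-\check F_k$. This proves (8).

### D. Consequences

We assume here that $M$ is large enough for (8) to apply.

- **Constant drift.** If $F$ is constant, (7) gives $\check\Lambda_k=\Lambda_k$, so (1) holds as written.

- **Pure currents.** The same is true for every $F$ when $f=0$. In this case $\mathcal L_k=PQ$ and $\mathcal L_k+F'=QP$, with $Q=\partial+kg$ and $P=F+\frac12Q$. If $k\bar g\ne0$, then $Qr_k\ne0$ is an eigenfunction of $QP$ with eigenvalue $\Lambda_k$. Hence $\Lambda_k\le\check\Lambda_k$, and exchanging the two problems gives equality. If $k\bar g=0$, both SCGFs vanish.

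- **A spurious phase transition.** Both SCGFs vanish at $k=0$, with slopes $a^\pm=\bar gj_F+\int f\rho_F^\pm dx$. By (5), the densities $\rho_F^\pm$ differ unless $F$ is constant. For nonconstant $F$ we thus have $a^+\ne a^-$ for all $f$ outside a hyperplane. The limit (8) then has a kink at $k=0$, although $\Lambda_k$ is analytic.

- **Rare values at no cost.** Let $a$ lie strictly between $a^+$ and $a^-$. By Results 1 and 2 and continuity in $c$, with probability tending to one some drift $F+c$ achieves $A_T=a$ exactly, at a cost $K_T\le\frac12T^{-1/2}$. The true rate function is positive at $a$.

As an example, take $F=-\beta\sin2\pi x$ with $\beta>0$, $f=\cos2\pi x$ and $g=0$. A half-turn of the ring gives $\check\Lambda_k=\Lambda_{-k}$, while (7) gives $\check\Lambda_k=\Lambda_{k-2\pi\beta}$. The strictly convex function $\Lambda_k$ is therefore symmetric about $-\pi\beta$. It follows that (1) holds as written for every $k\ge0$ and fails for every $k<0$.

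## IV. Higher dimensions

### A. Feedback and anticipating controls

In dimension $d\ge2$, a Brownian path has zero volume. The drift can thus be frozen near the points already visited and chosen freely almost everywhere else. The position then serves as a clock.

**Result 4.** *Let $d\ge2$ and $0<M<\infty$. Almost surely, for all $T>0$,*

$$H_T(\mathcal U_M)=\sup_{|v|\le M}R_T[v],\tag{9}$$

*where $v$ ranges over all measurable functions of time, with $W$ fixed. This quantity converges almost surely to a constant $\bar\Lambda_k$, which may depend on $M$.*

### B. Excess over the SCGF

The next result identifies all cases in which the limit is still the SCGF.

**Result 5.** *Let $d\ge2$ and $M>\|F_k\|_\infty$. Then $\bar\Lambda_k\ge\Lambda_k$, with equality if and only if $F_k-F$ is a constant vector field.*

For $g=0$, the field $b=\nabla\ln r_k$ can be constant only if it vanishes, and (2) then forces $kf$ to be constant. So (1), read in the order written, fails for every nonconstant $f$ and every $k\neq0$.

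For example, it holds for occupation observables of Brownian motion on the ring, but fails once we add a second coordinate that enters neither $F$ nor $f$. The failure even changes the order of magnitude near $k=0$.

**Result 6.** *Let $d\ge2$, $0<M<\infty$ and $F=g=0$, and let $f\not\equiv0$ have mean zero. There are constants $0<c<C$ such that, for all sufficiently small $k$,*

$$c|k|^{4/3}\le\bar\Lambda_k\le C|k|^{4/3}.$$

The true SCGF is of order $k^2$. The exponent $4/3$ comes from a balance of Imry–Ma type [17]: choosing the best position for the next $\tau$ units of time earns about $|k|\sqrt\tau$, while moving there costs about $1/\tau$.

## V. Conclusions

The table summarizes the results for additive noise and drifts with a fixed, sufficiently large amplitude bound.

| State space | What hindsight can select | Limit of the hindsight value |
|---|---|---|
| Line, uniformly confining drifts | Nothing new | Ordinary optimum of the design |
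| Ring | The random repeller | $\max\{\Lambda_k,\check\Lambda_k\}$ |
| $\mathbb T^d$, $d\ge2$ | Any bounded anticipating control, approximately | Above $\Lambda_k$ unless $F_k-F$ is constant |

Variational approximations of the driven process are valued because they bound $\Lambda_k$ from below [1, 18, 19]. This guarantee can be lost when a drift is optimized and evaluated on the same noise, however long the run. By Result 3, one adjustable parameter can be enough.

The effect requires a fine search. For $N$ drifts fixed in advance, (3) and the sub-Gaussian maximal inequality give

$$\mathbb E\max_{i\le N}R_T(u_i)\le\Lambda_k+\|b\|_\infty\sqrt{2\ln N/T}+O(1/T).$$

A persistent excess thus needs exponentially many candidates. Evaluating the selected drift on fresh noise also restores the bound, up to $O(1/T)$ in mean.

We have not determined the limit when there is no amplitude bound. The strict excesses found here persist in that case, since the supremum can only increase, but our upper bounds in one dimension use the bound $M$.

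## Appendix A: Proofs

The letter $C$ denotes constants that may change from line to line. We take $W$ to be two-sided and write $\vartheta_tW=W_{t+\cdot}-W_t$.

### 1. Occupation measures of perturbed Brownian paths

Let $d=1$. Fix a smooth even probability density $\phi$ supported in $[-1,1]$ and put $\phi_\delta(x)=\delta^{-1}\phi(x/\delta)$. For $0<\delta,\tau\le1$, define

$$N_{\delta,\tau}(W)=\sup_h\|\mu^h-\phi_\delta*\mu^h\|,\qquad\mu^h=\int_0^\tau\delta_{W_t+h_t}dt,$$

where the supremum is over all $M$-Lipschitz paths $h$, with any starting point. We claim that

$$\mathbb EN_{\delta,\tau}\le C(1+M)\delta^{1/4}.\tag{A1}$$

We prove this on the line. Projection onto the ring only decreases the norm.

The function $\psi=\phi_\delta-\phi_{\delta/2}$ has vanishing moments of orders zero and one. It is therefore the second derivative of $\delta\Psi(x/\delta)$ for a fixed smooth $\Psi$ supported in $[-1,1]$. For $0\le t-s\le\delta$, put $B_{s,t}(x)=\int_s^t\psi(x-W_r)dr$. Itô's formula gives

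$$B_{s,t}(x)=2\delta\Big[\Psi\Big(\frac{x-W_r}{\delta}\Big)\Big]_{r=s}^{r=t}+2\int_s^t\Psi'\Big(\frac{x-W_r}{\delta}\Big)dW_r .$$

To estimate its $L^1$ norm we may assume $W_s=0$. The Itô isometry and $\mathbb EW_r^2\le\delta$ yield

$$\int(1+x^2/\delta)\,\mathbb EB_{s,t}(x)^2dx\le C\delta^2 .$$

Since $\int(1+x^2/\delta)^{-1}dx=\pi\sqrt\delta$, the Cauchy–Schwarz inequality gives $\mathbb E\|B_{s,t}\|_1\le C\delta^{5/4}$. Replacing $\Psi$ by $\Psi'/\delta$ gives $\mathbb E\|B_{s,t}'\|_1\le C\delta^{1/4}$.

Now differentiate $r\mapsto B_{r,t}(x-h_r)$ to obtain

$$\int_s^t\psi(x-W_r-h_r)dr=B_{s,t}(x-h_s)-\int_s^tB'_{r,t}(x-h_r)\dot h_r\,dr .$$

The $L^1$ norm of the right side is at most $\|B_{s,t}\|_1+M\int_s^t\|B'_{r,t}\|_1dr$. This bound does not involve $h$, and its mean is at most $C(1+M)\delta^{5/4}$.

Covering $[0,\tau]$ by at most $2/\delta$ such intervals, we get $\mathbb E\sup_h\|\psi*\mu^h\|\le C(1+M)\delta^{1/4}$. Summing over the scales $2^{-n}\delta$ proves (A1), since $\phi_{2^{-n}\delta}*\mu^h\to\mu^h$ weakly.

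### 2. Stationary solutions

Let $u$ be a bounded Borel drift on the ring. Consider a pair of paths $(\xi,w)$ indexed by $\mathbb R$, where $w$ is a two-sided Brownian motion and

$$\xi_t=\xi_0+\int_0^tu(\xi_s)ds+w_t.\tag{A2}$$

Assume that $\xi$ modulo 1 and the increments of $w$ are jointly stationary. No adaptedness is assumed. We claim that *the law of $\xi_0$ modulo 1 is a mixture of $\rho_u^+$ and $\rho_u^-$.*

By Birkhoff's theorem, the forward and backward empirical measures of $\xi$ converge weakly to the same random probability measure $\mu$, whose mean is the law of $\xi_0$. It suffices to show that $\mu\in\{\rho_u^+,\rho_u^-\}$ almost surely.

For rational $q$, let $Z^q$ be the solution of (A2) for $t\ge0$ started at $q$. By Davie's theorem, these solutions are almost surely all unique. They are therefore the usual diffusions, and their empirical measures converge to $\rho_u^+$.

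No solution can cross $Z^q$, since following $Z^q$ until the crossing and then switching would give a second solution from $q$. Hence

$$q<\xi_0<q'\quad\Longrightarrow\quad Z^q_t\le\xi_t\le Z_t^{q'}\quad\text{for all }t\ge0.\tag{A3}$$

Let $G$ be a primitive of $\rho_u^-$. Itô's formula applies because $G'$ is Lipschitz, and (5) gives

$$dG(Z^q)=j_u\,dt+\rho_u^-(Z^q)\,dw.\tag{A4}$$

For $q<q'$, the difference $G(Z^{q'})-G(Z^q)$ is thus a nonnegative martingale. Consequently

$$D(q)=\lim_{t\to\infty}[G(Z_t^q)-G(Z_t^0)]$$

exists and is a finite nondecreasing function on $\mathbb Q$. Each of its jump points in $\mathbb R$ is one of the countably many points $s_a=\inf\{q:D(q)>a\}$, $a\in\mathbb Q$. These points depend only on $w|_{[0,\infty)}$.

Suppose first that $\xi_0$ is none of the $s_a$. Then there are $q<\xi_0<q'$ with $D(q')-D(q)$ arbitrarily small. Since $G'$ is bounded below, (A3) makes $\limsup_t|\xi_t-Z_t^q|$ arbitrarily small. Hence $\mu=\rho_u^+$.

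Suppose next that $\xi_0=s_a$. The path $t\mapsto\xi_{-t}$ solves the equation with drift $-u$ and noise $(w_{-t})_{t\ge0}$, and this noise is independent of $s_a$. By Davie's and Fubini's theorems, almost surely and for every $a$, the solution of this equation from $s_a$ is unique and its empirical measure converges to $\rho_{-u}^+$. Hence $\mu=\rho_u^-$, which proves the claim.

On the line, for a confining drift as in Result 1, take $G'=e^{-2U}$. This function is bounded below, and the differences above are nonnegative local martingales, so they still converge. The first case is unchanged. The second has probability zero, because the diffusion with drift $-u$ is transient whereas $\mu$ is a probability measure. The law of $\xi_0$ is therefore $\rho_u^+$.

### 3. Uniform ergodic theorem (Result 1)

By the ergodic theorem, almost every $W$ has the following three properties:

- $T^{-1}\int_0^T\delta_{\vartheta_tW}dt$ converges weakly to two-sided Wiener measure;
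- $T^{-1}\int_0^TN_{\delta,\tau}(\vartheta_tW)dt\to\mathbb EN_{\delta,\tau}$ for all rational $\delta,\tau\in(0,1]$;
- $W_T/T\to0$.

Fix such a path, and take any $T_n\to\infty$ and $u_n\in\mathcal U_M$. It suffices to find a subsequence along which the expression in braces in (6) tends to zero.

Passing to a subsequence, assume that $u_n\to u$ in the weak-$*$ topology of $L^\infty$, where $u$ is Borel and $|u|\le M$. The primitives of $u_n$ converge uniformly on bounded sets. By (4) and (5), $\rho^\pm_{u_n}\to\rho_u^\pm$ uniformly and $j_{u_n}\to j_u$.

Write $X^n=X^{u_n}$, extended to negative times by $x_0+W_t$. Let $\mathbb Q_n$ be the law of $(\xi,w)=(X^n_{t+\cdot},\vartheta_tW)$ for $t$ uniform in $[0,T_n]$, with $\xi$ taken modulo integer translations. These laws are tight, since $\xi-w$ is $M$-Lipschitz. Along a further subsequence they converge to a stationary law $\mathbb Q_\infty$, under which $w$ is Brownian and $\xi-w$ is $M$-Lipschitz.

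The drift $u$ depends on the path $W$ that we fixed, but it is deterministic under $\mathbb Q_\infty$. This is what allows us to use Davie's theorem.

We now verify (A2) under $\mathbb Q_\infty$. For rational $\tau\in(0,1]$, put

$$\Gamma(a)=\Big|\xi_\tau-\xi_0-w_\tau-\int_0^\tau a(\xi_s)ds\Big| .$$

For every Borel $a$ with $|a|\le M$, we have $|\Gamma(a)-\Gamma(\phi_\delta*a)|\le MN_{\delta,\tau}(w)$. Since $\Gamma(u_n)=0$ under $\mathbb Q_n$, it follows that

$$\limsup_n\mathbb E_{\mathbb Q_n}\Gamma(\phi_\delta*u_n)\le M\,\mathbb EN_{\delta,\tau}.$$

Moreover, $\phi_\delta*u_n\to\phi_\delta*u$ uniformly, and $\Gamma(\phi_\delta*u)$ is a bounded continuous function of $(\xi,w)$. Passing to the limit and removing the mollifier gives $\mathbb E_{\mathbb Q_\infty}\Gamma(u)\le2M\,\mathbb EN_{\delta,\tau}$. Letting $\delta\to0$ in (A1) shows that $\Gamma(u)=0$. Stationarity and continuity then give (A2) for all $t$.

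By Appendix A 2, $\rho_{T_n}^{u_n}$ converges weakly to some mixture $\rho=(1-\theta)\rho_u^++\theta\rho_u^-$. Up to $O(1/T_n)$ in norm, $\rho_{T_n}^{u_n}$ is the average of the occupation measures of $X^n$ over the windows $[t,t+1]$. Hence

$$\limsup_n\|\rho_{T_n}^{u_n}-\phi_\delta*\rho_{T_n}^{u_n}\|\le\mathbb EN_{\delta,1}.$$

The mollified measures converge in norm to $\phi_\delta*\rho$ by Scheffé's lemma. Letting $\delta\to0$, we obtain $\|\rho_{T_n}^{u_n}-\rho\|\to0$. Finally, by (5),

$$\frac{X^n_{T_n}}{T_n}=\int u_n\,d\rho_{T_n}^{u_n}+o(1)\longrightarrow\int u\rho\,dx=j_u .$$

This proves (6).

On the line, looking at the last visit to $[-L,L]$ gives, for every allowed drift,

$$|X^u_t|\le L+|x_0|+\sup_{0\le s\le t}\{|W_t-W_s|-\kappa(t-s)\}.$$

The supremum is $o(t)$. It is also dominated by the finite stationary ergodic process obtained by allowing all $s\le t$, which gives the tightness of $\mathbb Q_n$. The rest of the proof is the same, with locally uniform convergence of $\phi_\delta*u_n$, and with $\rho^+_{u_n}\to\rho^+_u$ in $L^1$ by dominated convergence.

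### 4. Reaching the repeller (Result 2)

If $u$ is constant, then $\rho_u^+=\rho_u^-$ and we take $c=0$. Otherwise, let $p$ be the smallest period of $u$. Constants $C$ in this subsection depend only on $u$.

*Synchronization.* We first prove the classical fact that the distance between two solutions with drift $u$ and deterministic starting points converges to a multiple of $p$.

By (A4), their difference in the coordinate $G$ is a nonnegative martingale. It has a limit $\zeta$ and finite total quadratic variation. Put $\sigma=\rho_u^-\circ G^{-1}$. Dividing the quadratic variation by time and using the ergodic theorem gives

$$\int[\sigma(G(x)+\zeta)-\sigma(G(x))]^2\rho_u^+(x)dx=0 .$$

So $\sigma$ is invariant under translation by $\zeta$. As $(G^{-1})'=1/\sigma$, the number $q=G^{-1}(z+\zeta)-G^{-1}(z)$ does not depend on $z$, and it is the limiting distance. Translation by $q$ preserves $\rho_u^-$, and hence $u$ by (5). Thus $q\in p\mathbb Z$.

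Now fix $\gamma\in(0,\frac12)$, $\delta\in(0,p/4)$ and $\eta\le\gamma\delta^2$ with $p/\eta\in\mathbb N$. Divide $[0,p]$ into cells of length $\eta$. Under the flow of $u$, the lengths of their images sum to $p$ and converge to multiples of $p$.

We can therefore choose $\ell$ so that, with probability at least $1-\delta$, one cell has an image longer than $p-\delta$ after time $\ell$. This cell is unique, and we call it the *expanding cell*. By the martingale property and Markov's inequality, any given cell is expanding with probability at most $C\eta$.

*Step 1: a short parameter interval.* Write $X^c=X^{u+c}$, $s=\gamma T$ and $\varepsilon=T^{-1/4}$. The map $c\mapsto X_s^c$ is continuous and strictly increasing. As in (A4), the process $G(X^\varepsilon)-G(X^0)$ has drift at least $\varepsilon/C$ and a bounded diffusion coefficient. Since $\varepsilon s\gg\sqrt s$, we have $X_s^\varepsilon-X_s^0\ge\varepsilon s/C$ with probability tending to one.

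Among the intervals $[mp,(m+1)p]$ contained in $[X_s^0,X_s^\varepsilon]$, choose one with the shortest preimage in $c$. This preimage is $\mathcal F_s$-measurable and has length at most $C/(\gamma T)$.

*Step 2: a shorter interval.* Take the expanding cell for the time interval $[s,s+\ell]$ and translate it by $mp$. Let $[c_-,c_+]$ be its preimage under $c\mapsto X_s^c$. Set $c_\pm=0$ if either construction fails. The expanding cell is independent of $\mathcal F_s$, so

$$\mathbb E[c_+-c_-]\le\frac{C\eta}{\gamma T}\le\frac{C\delta^2}{T}.\tag{A5}$$

Since $\ell$ is fixed and $c_\pm\le\varepsilon\to0$, Gronwall's inequality shows that, when the constructions succeed and $T$ is large,

$$X^{c_+}_{s+\ell}-X^{c_-}_{s+\ell}\ge p-2\delta.\tag{A6}$$

*Step 3: matching a backward solution.* On $[s+\ell,T]$, let $Y^c$ solve $dY=(u(Y)+c)dt+dW$ with final value $Y_T^c=0$. It is continuous and nonincreasing in $c$. In reversed time, it is a diffusion with drift $-(u+c)$ whose noise is independent of $\mathcal F_{s+\ell}$.

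Condition on $\mathcal F_{s+\ell}$, and let $\tilde G$ be a primitive of $\rho^+_{u+c_-}$. By (5), $\tilde G(Y^{c_-})-\tilde G(Y^{c_+})$ is, in reversed time, a nonnegative submartingale started at zero with drift at most $C(c_+-c_-)$. Doob's inequality and (A5) show that

$$0\le Y_t^{c_-}-Y_t^{c_+}\le\delta\quad\text{on }[s+\ell,T],\tag{A7}$$

except with probability at most $C\delta$.

For large $T$, the point $Y^{c_-}_{s+\ell}$ modulo $p$ has conditional density at most $C$. By (A6), except with a further probability $C\delta$, there is an integer $m'$ such that

$$X^{c_-}_{s+\ell}\le Y^{c_-}_{s+\ell}+m'p\le X^{c_+}_{s+\ell}.$$

The continuous function $c\mapsto X^c_{s+\ell}-Y^c_{s+\ell}-m'p$ is then nonpositive at $c_-$ and nonnegative at $c_+$. At one of its zeros, $X^c=Y^c+m'p$ throughout $[s+\ell,T]$. By (A7), this path stays within $\delta$ of $Y^{c_-}+m'p$.

*Step 4: time averages.* Solve $\frac12\chi''-u\chi'=\varphi-\int\varphi\rho_u^-dx$ on the ring. Apply Itô's formula to $\chi$ in reversed time, along each of the finitely many translates of $Y^{c_-}$ by multiples of $p$ modulo 1. Each time average of $\varphi$ then differs from $\int\varphi\rho_u^-dx$ by $O(T^{-1/4})$ in $L^2$.

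With probability at least $1-C\delta-o(1)$, we have thus found $c\in[0,T^{-1/4}]$ such that

$$\Big|\int\varphi\,d\rho_T^{u+c}-\int\varphi\rho_u^-dx\Big|\le2\gamma\|\varphi\|_\infty+\delta\|\varphi'\|_\infty+o(1).$$

Since $\gamma$ and $\delta$ are arbitrarily small, Result 2 follows.

### 5. Imitating anticipating controls (Result 4)

Fix $T$, $\varepsilon>0$ and a deterministic step function $v$, equal to $v_i$ on $[t_{i-1},t_i)$, where $0=t_0<\dots<t_n=T$ and $|v_i|<M$. We construct $\mathcal F_{t_{i-1}}$-measurable drifts $u_i\in\mathcal U_M$ and an adapted path $X$ that uses $u_i$ on the $i$th interval. Start with $u_1\equiv v_1$.

Suppose that $X$ has been built up to time $t_i$. Its law is absolutely continuous with respect to Wiener measure. Since $d\ge2$, its range $S_i\subset\mathbb T^d$ is a compact Lebesgue-null set.

By mollifying the indicator of the $\delta$-neighbourhood of $S_i$, we obtain a smooth function $\chi$ with values in $[0,1]$. It equals 1 on $S_i$ and vanishes outside the $2\delta$-neighbourhood $S_i^{2\delta}$. Set

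$$u_{i+1}=\chi u_i+(1-\chi)v_{i+1}\in\mathcal U_M .$$

For $t\in(t_i,t_{i+1}]$, Girsanov's theorem and the Cauchy–Schwarz inequality give

$$\mathbb P(X_t\in S_i^{2\delta}\mid\mathcal F_{t_i})\le e^{M^2T/2}\,\mathbb P(X_{t_i}+W_t-W_{t_i}\in S_i^{2\delta}\mid\mathcal F_{t_i})^{1/2}.$$

The right side tends to zero with $\delta$. By dominated convergence, we can choose a deterministic $\delta$ so that the expected time spent in $S_i^{2\delta}$ during this interval is at most $\varepsilon/n$.

Each update leaves the drift unchanged on the path already traced. Hence $X=X^{u_n}$ on all of $[0,T]$, and

$$\mathbb E\int_0^T|u_n(X_t^{u_n})-v_t|\,dt\le2M\varepsilon .$$

Apply this to all rational step functions and all integers $T$, and let $\varepsilon\to0$. Almost surely, the controls $t\mapsto u(X_t^u)$ with $u\in\mathcal U_M$ are then $L^1$-dense among the controls bounded by $M$, on every finite interval. The reward is continuous in this topology, which proves (9).

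For the limit, let $V_{s,t}$ be the supremum of the total, undivided reward on $[s,t]$ over these controls and all starting points. This family is stationary, ergodic and subadditive, and its absolute value has an integrable supremum over subintervals of $[0,1]$. Kingman's theorem gives $V_{0,T}/T\to\bar\Lambda_k$ almost surely, with

$$\bar\Lambda_k\le\mathbb EV_{0,\tau}/\tau\qquad\text{for every }\tau>0.\tag{A8}$$

Fixing the starting point does not change the limit, because a controller who knows $W$ can reach any point of the torus at time $\sqrt d/M$.

### 6. Strict excess (Result 5)

Choosing $u=F_k$ shows that $\bar\Lambda_k\ge\Lambda_k$. If $b$ is constant, then $\Sigma_{0,T}\le b\cdot W_T$ for every control, and (3) gives equality.

Otherwise, choose a unit vector $e$ with $\partial_eb\not\equiv0$. Let $\hat X$ be the driven process on $[0,1]$, started at any point. Consider the two adapted paths $X_t^\pm=\hat X_t\pm\varepsilon te$. Their controls $F_k(\hat X_t)\pm\varepsilon e$ are bounded by $M$ for small $\varepsilon$, and differ from $F_k(X_t^\pm)$ by $O(\varepsilon)$.

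Taylor's formula and the Itô isometry give

$$\Sigma_{0,1}^\pm=\int_0^1b(\hat X_t)\cdot dW_t\pm\varepsilon I+O(\varepsilon^2),\qquad I=\int_0^1t\,\partial_eb(\hat X_t)\cdot dW_t,$$

where the remainder is bounded in $L^2$, uniformly in the starting point.

The transition density of $\hat X$ is bounded below for $t\in[\frac12,1]$, so $\mathbb EI^2\ge1/C$. We also have $\mathbb EI^4\le C$. Hölder's inequality then gives $\mathbb E|I|\ge(\mathbb EI^2)^{3/2}(\mathbb EI^4)^{-1/2}\ge c>0$. For small $\varepsilon$ and every starting point, we conclude that

$$\mathbb E\max\{\Sigma_{0,1}^+,\Sigma_{0,1}^-\}\ge c\varepsilon-C\varepsilon^2>0 .$$

Use the better sign on each successive unit interval, restarting $\hat X$ from the current position. The position at time $n$ is $\mathcal F_n$-measurable, so the bound applies conditionally on $\mathcal F_n$. The increments of $\Sigma$ have bounded second moments. The martingale law of large numbers and (3) therefore give $\bar\Lambda_k\ge\Lambda_k+c\varepsilon-C\varepsilon^2>\Lambda_k$.

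### 7. The exponent 4/3 (Result 6)

Put $\Phi_{s,t}(y)=\int_s^tf(y+W_r)dr$. For every nonzero $n\in\mathbb Z^d$,

$$\mathbb E\Big|\int_s^te^{2\pi in\cdot W_r}dr\Big|^2\le\frac{t-s}{\pi^2|n|^2}.$$

Summing the Fourier series of $f$ gives $\mathbb E\|\Phi_{s,t}\|_{C^1}^2\le C(t-s)$. For any controlled path $X=W+h$ with $\dot h=v$, differentiating $r\mapsto\Phi_{r,t}(h_r)$ gives

$$\int_s^tf(X_r)dr=\Phi_{s,t}(h_s)+\int_s^t\nabla\Phi_{r,t}(h_r)\cdot v_r\,dr.\tag{A9}$$

For the upper bound, use $k\nabla\Phi\cdot v-\frac12|v|^2\le\frac12k^2|\nabla\Phi|^2$ in (A9) to obtain

$$\mathbb EV_{0,\tau}\le C(|k|\sqrt\tau+k^2\tau^2).$$

Taking $\tau=|k|^{-2/3}$ in (A8) gives $\bar\Lambda_k\le C|k|^{4/3}$.

For the lower bound, note that $\Phi_{0,\tau}$ has spatial mean zero, so $\max_yk\Phi_{0,\tau}(y)\ge\frac12|k|\,\|\Phi_{0,\tau}\|_1$. The central limit theorem for $\int_0^\tau f\,dt$ along stationary Brownian motion on the torus has positive variance. Hence, for large $\tau$,

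$$\mathbb E\max_yk\Phi_{0,\tau}(y)\ge c|k|\sqrt\tau .$$

Divide time into cycles consisting of a moving phase of length $\eta\tau$ and a resting phase of length $\tau$. During the first phase, move $h$ along a straight segment of length at most $\sqrt d$ to a maximizer of $k\Phi$ for the coming resting phase. During the second, keep $h$ fixed. This control is bounded by $M$ once $\tau>\sqrt d/(\eta M)$.

By (A9), the total reward of the first cycle is at least

$$\max_yk\Phi_{\eta\tau,(1+\eta)\tau}(y)-|k|\,\|\Phi_{0,\eta\tau}\|_\infty-\frac{|k|\sqrt d}{\eta\tau}\int_0^{\eta\tau}\|\nabla\Phi_{r,\eta\tau}\|_\infty dr-\frac{d}{2\eta\tau}.$$

The corresponding bounds for successive cycles depend only on the Brownian increments in each cycle. They are independent and identically distributed, with mean at least

$$(c-C\sqrt\eta)\,|k|\sqrt\tau-\frac d{2\eta\tau}.$$

Fix $\eta$ so that $C\sqrt\eta\le c/2$, and take $\tau=B|k|^{-2/3}$ with $B$ a large constant. The mean reward per unit time is then at least a positive multiple of $|k|^{4/3}$. The law of large numbers completes the proof.

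## References

[1] R. Chetrite and H. Touchette, Variational and optimal control representations of conditioned and driven processes, J. Stat. Mech. (2015) P12001; arXiv:1506.05291.

[2] R. Chetrite and H. Touchette, Nonequilibrium Markov processes conditioned on large deviations, Ann. Henri Poincaré **16**, 2005 (2015).

[3] S. M. Robinson, Analysis of sample-path optimization, Math. Oper. Res. **21**, 513 (1996).

[4] A. Y. Ng and M. I. Jordan, PEGASUS: A policy search method for large MDPs and POMDPs, in *Uncertainty in Artificial Intelligence* (2000).

[5] M. H. A. Davis and G. Burstein, A deterministic approach to stochastic optimal control with application to anticipative control, Stochastics Stochastics Rep. **40**, 203 (1992).

[6] L. C. G. Rogers, Pathwise stochastic optimal control, SIAM J. Control Optim. **46**, 1116 (2007).

[7] J. Diehl, P. K. Friz and P. Gassiat, Stochastic control with rough paths, Appl. Math. Optim. **75**, 285 (2017).

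[8] A. M. Reppen and H. M. Soner, Deep empirical risk minimization in finance: looking into the future, Math. Finance **33**, 116 (2023); arXiv:2011.09349.

[9] H. Crauel, Invariant measures for random dynamical systems on the circle, Arch. Math. **78**, 145 (2002).

[10] V. A. Kleptsyn and M. B. Nalskii, Contraction of orbits in random dynamical systems on the circle, Funct. Anal. Appl. **38**, 267 (2004).

[11] J. Newman, Synchronisation in invertible random dynamical systems on the circle, arXiv:1502.07618.

[12] A. Gorodetski and V. Kleptsyn, Parametric Furstenberg theorem on random products of $SL(2,\mathbb R)$ matrices, Adv. Math. **378**, 107522 (2021); arXiv:1809.00416.

[13] A. M. Davie, Uniqueness of solutions of stochastic differential equations, Int. Math. Res. Not. (2007) rnm124; arXiv:0709.4147.

[14] R. F. Bass and K. Burdzy, The supremum of Brownian local times on Hölder curves, Ann. Inst. H. Poincaré Probab. Statist. **37**, 627 (2001); erratum **38**, 799 (2002).

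[15] P. K. Friz and M. Hairer, *A Course on Rough Paths*, 2nd ed. (Springer, 2020).

[16] H. Risken, *The Fokker–Planck Equation*, 2nd ed. (Springer, 1989).

[17] Y. Imry and S.-k. Ma, Random-field instability of the ordered state of continuous symmetry, Phys. Rev. Lett. **35**, 1399 (1975).

[18] A. Das and D. T. Limmer, Variational control forces for enhanced sampling of nonequilibrium molecular dynamics simulations, J. Chem. Phys. **151**, 244123 (2019).

[19] J. Yan, H. Touchette and G. M. Rotskoff, Learning nonequilibrium control forces to characterize dynamical phase transitions, Phys. Rev. E **105**, 024115 (2022).
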